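\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Energy Balancing of Covariate Moments:\\
Guarantees for Means and Lower Bounds for Higher Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy balancing weights of Huling and Mak have been observed to balance covariate means well. Their theory does not explain this for unbounded covariates, because a small energy distance does not imply a small difference in means. We study how far that theory extends to moments. We first prove that the weights balance means at the root-$n$ rate, with a universal constant, under a condition slightly stronger than a finite inverse-propensity-weighted second moment. We then show that higher moments behave differently. With $p\ge3$ covariates and strict overlap, root-$n$ balance of second moments is guaranteed by $2p$ finite moments, but not by any number below $2p-2$, even in a randomized trial, where four suffice without weighting. For $p\ge5$, a weighted third moment can diverge although the population third moment is finite. More generally, suppose overlap is strict, the support has effective dimension $D\ge2$, and $q>2D/(D-1)$ moments are finite. The imbalance in a moment of degree $k$ is then $O_P(n^{(k-1)/q-1/2-1/(2D)})$, and this exponent is exact for every $D<p$. The lower bounds use a fixed discrete distribution and hold along a subsequence of sample sizes.
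\end{abstract}

\section{Introduction}\label{sec:intro}

A weighted comparison of treatment groups is credible only if the weights make the groups alike in their covariates. In practice this is checked through moments: the analyst tabulates weighted means, and perhaps squares and interactions. The check is also directly relevant to bias. When the outcome regression is a polynomial, the systematic error of a weighted estimator is a linear combination of such imbalances.

Many weighting methods control a chosen list of moments by construction \citep{hain,imai,zubi,chan}. Kernel methods instead control a ball in a function space \citep{wong,kallus}. The energy balancing weights (EBWs) of \citet{hm} are of the second kind. They minimize the energy distance \citep{szekely} between each weighted treatment group and the full sample, and they involve no tuning parameter. Huling and Mak point out that EBWs often balance means better than propensity score weights do, although no moment appears in the criterion. They also report good balance for interactions and for powers up to degree five.

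Their theory does not cover these observations when covariates are unbounded. Their bias bound (Lemma 3.3) and root-$n$ result (Theorem 3.4) require the regression to lie in the native space of the kernel $-|x-y|$. Functions in this space grow no faster than $|x|^{1/2}$, so on $\R^p$ every nonconstant polynomial is excluded. The bias bound of \citet{jiang} for continuous treatments has the same requirement. The general theory of the distance stops at the same point: convergence in energy distance gives convergence of moments of order below $1/2$ (\citealp{modeste}; \citealp[Proposition 1.2]{cola}). \citet{langmore} shows by a perturbation expansion that the distance is more sensitive to means than to covariances. That result assumes decaying characteristic functions, and so does not apply to weighted samples. We know of no earlier rates or lower bounds for the moment imbalance of EBWs with unbounded covariates.

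We show that the admissible growth can be raised from $|x|^{1/2}$ to include linear functions, and that higher degrees carry a cost that grows with the dimension. Theorem \ref{thm:mean} gives a finite-sample root-$n$ bound for the vector of means. It assumes only integrability, and its constant does not depend on the dimension $p$. Under strict overlap, Theorem \ref{thm:upper} gives rates for moments of every degree. They depend on the number $q$ of finite moments and on an effective dimension $D\ge2$ of the support, for which $\max(p,2)$ is always a valid choice. Theorem \ref{thm:lower} constructs randomized trials that attain the exponents whenever $D<p$ and $q\ge2D/(D-1)$. Thus energy balancing can undo balance that randomization had already provided. For $p\ge6$, the root-$n$ conclusion of Huling and Mak can fail for a quadratic regression of finite variance, even while the weights obey their size condition.

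The upper bounds rest on an elementary identity for the Euclidean norm, which lets us test the optimality conditions of the weights against a growing multiplier. The strategy comes from the weighted positivity method of \citet{mm09,mm14} for polyharmonic equations in arbitrary domains. It is relevant because $|x|$ is, up to a constant, a fundamental solution of $(-\Delta)^{(p+1)/2}$. We use none of their results. The baseline exponent $-1/2-1/(2D)$ is familiar from energy-distance quantization of compactly supported measures, where the points may be placed freely \citep{cola}.

The lower bounds are worst-case statements. They use discrete distributions built for the purpose, and they do not contradict the good empirical behavior of EBWs. When nothing is assumed about the support, our upper and lower bounds differ by replacing $p$ with $p-1$, and we do not close this gap.

Section \ref{sec:energy} gives the setup and a deterministic inequality for EBWs. Section \ref{sec:upper} presents the upper bounds, and Section \ref{sec:lower} the lower bounds and their consequences. Section \ref{sec:disc} discusses open questions. Proofs are in the Appendix.

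\section{Moment Balance and Weighted Energy Distance}\label{sec:energy}

\subsection{Setup}

Let $(Y_i,A_i,X_i)$, $i=1,\dots,n$, be i.i.d., with treatment $A_i\in\{0,1\}$ and covariates $X_i\in\R^p$ of law $F$. Write $\pi(x)=\PP(A=1\mid X=x)$ and $\mu_a(x)=\E(Y\mid A=a,X=x)$. Under the usual ignorability assumptions, the average treatment effect is $\tau=\int(\mu_1-\mu_0)\dd F$. Let $F_n$ be the empirical law of the covariates and $n_a$ the size of arm $a$. Throughout, $|\cdot|$ is the Euclidean norm.

For finitely supported signed measures $\sigma$ and $\rho$, define
\[
K(x,y)=|x|+|y|-|x-y|,\qquad
\ip{\sigma}{\rho}=\iint K\dd\sigma\dd\rho,\qquad
\|\sigma\|^2=\ip{\sigma}{\sigma}.
\]
When both measures have total mass zero,
\begin{equation}\label{eq:fourier}
\ip{\sigma}{\rho}=-\iint|x-y|\dd\sigma(x)\dd\rho(y),\qquad
\|\sigma\|^2=c_p\int_{\R^p}\frac{|\widehat\sigma(t)|^2}{|t|^{p+1}}\dd t,
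\end{equation}
where $\widehat\sigma$ is the Fourier transform and $c_p>0$ \citep[Proposition 1]{szekely}. Since $K(0,\cdot)=0$, adding an atom at the origin does not change $\|\sigma\|$. Hence $K$ is positive semidefinite. The energy distance between probability measures $\nu$ and $\nu'$ is $\|\nu-\nu'\|^2$.

The EBW problem separates over the two arms, and we state results for the treated arm. Results for the controls follow on replacing $\pi$ by $1-\pi$. Let $\nu_n$ minimize $\|\nu-F_n\|$ among probability measures carried by $\{X_i:A_i=1\}$. By \eqref{eq:fourier} the minimizer is unique. The EBWs are defined by $\nu_n=n_1^{-1}\sum_iw_iA_i\delta_{X_i}$, with tied units given equal weights. Put
\[
\sigma_n=\nu_n-F_n,\qquad \Delta_n(f)=\int f\dd\sigma_n,
\]
with $\sigma_n=0$ if the arm is empty. As in the theory of \citet{hm}, the covariates are not rescaled using the data.

\subsection{Bias and moment imbalance}

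The estimator $\widehat\tau=n_1^{-1}\sum_iw_iA_iY_i-n_0^{-1}\sum_iw_i(1-A_i)Y_i$ satisfies
\begin{equation}\label{eq:decomp}
\widehat\tau-\tau=\Delta_n(\mu_1)-\Delta_n^0(\mu_0)
+\int(\mu_1-\mu_0)\dd(F_n-F)+e_n .
\end{equation}
Here $\Delta_n^0$ is the imbalance in the control arm, and $e_n$ is a weighted sum of residuals with conditional mean zero. Our subject is the first two terms, which form the systematic error.

The value of the energy distance cannot control these terms for polynomials. Moving mass $s$ from the origin to distance $R$ is a change of norm $s\sqrt{2R}$, but it changes the mean by $sR$. A guarantee for means must therefore use the fact that $\nu_n$ is a minimizer.

\subsection{An oracle inequality for the mean}

The following identity is the source of mean balance.

\begin{proposition}\label{prop:id}
The kernel $G(x,y)=(|x|+|y|)K(x,y)$ satisfies
\[
G(x,y)=x\cdot y+|x||y|+\tfrac12K(x,y)^2 .
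\]
It is therefore positive semidefinite, and its seminorm satisfies
\begin{equation}\label{eq:Gmean}
\|\sigma\|_G^2:=\iint G\dd\sigma\dd\sigma\ \ge\
\Big|\int x\dd\sigma\Big|^2+\Big(\int|x|\dd\sigma\Big)^2 .
\end{equation}
\end{proposition}

Let $M$ denote multiplication of a measure by $|x|$. For $r>0$, the functions
\[
\chi_r(x)=\frac{r}{r+|x|},\qquad \psi_r(x)=\frac{|x|}{r+|x|}
\]
split a measure softly into its parts inside and outside radius $r$. Define
\[
N(\sigma)^2=\sup_{r>0}\big\{\|\chi_r\sigma\|_G^2+2r\|\psi_r\sigma\|^2\big\},
\qquad
T_s(\rho)=\frac{\|(M+s)\rho\|}{\sqrt{2s}} .
\]
The supremum is finite because $\sigma$ has finite support and $r\psi_r(x)^2\le|x|$. The next result bounds $N(\sigma_n)$ in terms of any competing set of weights.

\begin{proposition}\label{prop:oracle}
Suppose $n_1\ge1$. Let $\widetilde\nu$ be a nonnegative measure of any total mass carried by $\{X_i:A_i=1\}$. Write $\widetilde\nu-F_n$ as a finite sum $\sum_j\rho_j$ of finitely supported measures, and let $s_j>0$. Then
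\[
\Big|\int x\dd\sigma_n\Big|\le N(\sigma_n)\le
2\sum_jT_{s_j}(\rho_j)
+3\|\sigma_n\|\Big(2\int|x|\dd F_n\Big)^{1/2}+3\|\sigma_n\|^2 .
\]
\end{proposition}

The inequality is deterministic and holds in every dimension. Besides the mean, it controls the tails, since $\|\psi_r\sigma_n\|\le N(\sigma_n)/\sqrt{2r}$. The factor $r^{-1/2}$ is what raises the admissible growth by one half.

\section{Moment Balance of Energy Balancing Weights}\label{sec:upper}

\subsection{Means}

Taking the true inverse propensity weights as the competitor gives the following bound.

\begin{thm}\label{thm:mean}
Suppose that $\kappa=\E[1/\pi(X)]$ and
\[
\Lambda=\int_0^\infty\Big\{\E\Big[\frac{I(|X|>t)}{\pi(X)}\Big]\Big\}^{1/2}\dd t
+\sqrt\kappa\,\E|X|
\]
are finite. Then for all $n$, $p$ and $u>0$,
\[
\PP\Big(\Big|\int x\dd\sigma_n\Big|>\frac{u\Lambda}{\sqrt n}\Big)
\le\frac{40}{u}+\frac{4\kappa}{n}.
\]
\end{thm}

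The assumption holds if $\E[(1+|X|)^{2+\varepsilon}/\pi(X)]<\infty$ for some $\varepsilon>0$. This includes Gaussian covariates with a linear logistic propensity score. For comparison, the true inverse propensity weights have root mean square imbalance $\{\E[|X|^2(1-\pi(X))/\pi(X)]/n\}^{1/2}$. The EBWs achieve the same rate without knowledge of $\pi$ and without a constraint on the mean.

\subsection{Moments of any degree}

For sharper rates we fix $F$ and $\pi$ and use three assumptions.
\begin{enumerate}[label=(B\arabic*)]
\item $\pi(x)\ge\eta$ for all $x$, for some $\eta>0$.
\item $\E|X|^q<\infty$ for a given $q\ge1$.
\item For a given integer $D\ge2$ there is $L<\infty$ with the following property. For all $r\ge1$ and $m\ge1$, any $m$ points of the support of $F$ in $\{|x|\le r\}$ lie on a closed tour of length at most $Lrm^{1-1/D}$.
\end{enumerate}
We call $D$ an effective dimension. \citet{few} proved that any $m$ points in $[0,1]^D$ lie on a tour of length at most $C_Dm^{1-1/D}$. Thus (B3) holds for every $F$ with $D=\max(p,2)$. It also holds if all but $D$ of the covariates take finitely many values.

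Say that $f\in C^{p+1}(\R^p)$ has \emph{order} $k$ if $|\partial^\alpha f(x)|\le C(1+|x|)^{k-|\alpha|}$ for all $|\alpha|\le p+1$. A polynomial of degree $k$ has order $k$. Put $q_D=2D/(D-1)$ and
\[
\varrho_n=\begin{cases}
n^{-1/2-1/(2D)}, & q>q_D,\\
n^{-1/2-1/(2D)}\log n, & q=q_D,\\
n^{1/q-1}, & q<q_D.
\end{cases}
\]

\begin{thm}\label{thm:upper}
Assume \textup{(B1)--(B3)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $f$ is the sum of an affine function and a function of order $k<1$, then $\Delta_n(f)=O_P(\varrho_n)$. If $q<q_D$, then $\Delta_n(f)=o_P(\varrho_n)$.
\item If $f$ has order $k>1$, then $\Delta_n(f)=o_P(n^{(k-1)/q}\varrho_n)$.
\end{enumerate}
\end{thm}

Under (B1) and a finite second moment, part (i) gives mean imbalance $o_P(n^{-1/2})$. This is of smaller order than the imbalance left by randomization. Part (ii) contains the extra factor $n^{(k-1)/q}$, which is the $(k-1)$th power of the possible size of the largest observation. The next section shows that its exponent cannot be reduced.

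\section{Limits of Energy Balancing}\label{sec:lower}

\subsection{A lower bound}

Write $x_p$ for the last coordinate of $x$.

\begin{thm}\label{thm:lower}
Let $2\le D<p$ be integers, and let $q\ge1$, $\pi_0\in(0,1)$ and $\theta\in(0,1]$. There are a discrete distribution $F$ on $\R^p$, satisfying $\E|X|^q\le1$ and \textup{(B3)}, and an infinite set $\mathcal N$ of sample sizes with the following property. In the randomized trial with $\pi\equiv\pi_0$, for every integer $k\ge1$ and every $\varepsilon>0$,
\[
|\Delta_n(x_p^k)|\ \ge\ n^{(k-1)/q-1+\theta/q_D-\varepsilon}
\qquad\text{and}\qquad
\max_{1\le i\le n}w_i\le n^{\theta/2}
\]
with probability tending to one as $n\to\infty$ in $\mathcal N$. For $k\ge2$ the imbalance is positive on this event.
\end{thm}

For $\theta=1$ the exponent, apart from $\varepsilon$, is
\[
\frac{k-1}{q}-\frac12-\frac1{2D}.
\]
It matches Theorem \ref{thm:upper} for every $k\ge1$ when $q\ge q_D$. Smaller values of $\theta$ give examples with smaller weights. The restriction to $\mathcal N$ is used only to keep $F$ fixed. If $F$ may depend on $n$, the conclusion holds along all sample sizes (Lemma \ref{lem:one}).

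The construction works as follows. Common covariate values form a fine grid in a $D$-dimensional plane. Beside each lies a rare value, raised very slightly above the plane. A fixed fraction of the rare values are observed only among controls, and the EBWs move their mass to the nearby common values. This lowers the mean of $x_p$ by a small amount $Q$. Finally, there is a treated outlier at height $R$. The minimizer repairs half of the error in the mean by adding mass about $Q/(2R)$ to the outlier. In doing so, it changes the $k$th moment by about $QR^{k-1}/2$.

\subsection{How many moments are needed}

We now take $D=p$ in Theorem \ref{thm:upper} and $D=p-1$ in Theorem \ref{thm:lower}. This gives statements with no assumption on the support.

\begin{cor}\label{cor:moments}
Let $p\ge3$ and assume \textup{(B1)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\E|X|<\infty$, the imbalance in the means is $o_P(1)$. If $\E|X|^2<\infty$, it is $o_P(n^{-1/2})$, and the imbalance in every second moment is $o_P(1)$.
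\item Let $k\ge2$ be an integer. If $\E|X|^{2p(k-1)}<\infty$, the imbalance in every moment of degree $k$ is $o_P(n^{-1/2})$. For each $1\le q<2(p-1)(k-1)$, there is a randomized trial with $\E|X|^q<\infty$ in which $\Delta_n(x_p^k)$ is not $O_P(n^{-1/2})$.
\item If $p\ge5$, there is a randomized trial with $\E|X|^3<\infty$ in which $\int x_p^3\dd\nu_n\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{cor}

In a randomized trial, an unweighted moment of degree $k$ is consistent when $k$ moments are finite, and root-$n$ consistent when $2k$ are finite. Energy balancing preserves the first property for $k\le2$ and the second for $k=1$. For $p\ge5$, each property can fail at the next degree.

\subsection{Estimation of the average treatment effect}

Theorem 3.4 of \citet{hm} uses five conditions. Condition (A1) places $\mu_0$ and $\mu_1$ in the native space. Conditions (A2) and (A3) require that $\mu_a(X)$ have finite variance and that the residual variances be bounded. Condition (A4) holds in a randomized trial if $\E|X|^2<\infty$. Condition (A5) requires $\max_iw_i\le Cn^{1/3}$. Theorem \ref{thm:upper} shows that, under strict overlap and a finite second moment, adding affine functions to the regressions changes the systematic error only by $o_P(n^{-1/2})$. Quadratic functions cannot be added in this way.

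\begin{cor}\label{cor:ate}
Let $p\ge6$, $\pi\equiv1/2$, $\mu_1(x)=x_p^2$ and $\mu_0=0$, and let the residuals be standard normal and independent of $(A,X)$. There is a distribution $F$ with $\E|X|^4<\infty$ such that, with probability tending to one along a subsequence,
\[
\max_iw_i\le n^{1/3}\qquad\text{and}\qquad|\widehat\tau-\tau|\ge n^{-0.49}.
\]
\end{cor}

Conditions (A2)--(A4) hold in this example, and the unweighted difference in means is root-$n$ consistent. Imposing $w_i\le n^{1/3}$ as a constraint does not help, since the minimizer already satisfies it on the event in question. Without the bound on the weights, the loss can be larger. Taking $q=2k$, $D=p-1$ and $\theta=1$ in Theorem \ref{thm:lower} gives a regression of degree $k$ with finite variance whose imbalance is at least $n^{-1/(2k)-1/(2p-2)-\varepsilon}$ along a subsequence.

\section{Discussion}\label{sec:disc}

Mean balance is a consequence of exact minimization of the energy distance, and it holds under weak conditions. The minimizer can, however, use distant observations to improve the mean at the expense of higher moments. In the example of Corollary \ref{cor:ate}, the energy distance is $o_P(1/n)$ and the mean imbalance is $o_P(n^{-1/2})$, by \eqref{eq:NS} below. Neither diagnostic reveals the problem. With heavy-tailed covariates, higher moments should therefore be checked directly.

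Several questions remain. The exact exponent for $D=p$ is unknown, so the number of moments needed for root-$n$ balance of second moments is located only between $2p-2$ and $2p$. We have not constructed a fixed distribution with a density that attains the lower bound. Our upper bounds concern the systematic error in \eqref{eq:decomp}; the residual term $e_n$ depends on the sum of squared weights and needs a separate argument. We have also not treated three-way or penalized EBWs.

\appendix
\section{Technical Proofs}

Positive constants $c$ and $C$ may change from line to line and never depend on $n$.

\subsection{Proposition \ref{prop:id}}

\begin{proof}
Put $s=|x|+|y|$ and $r=|x-y|$, so that $K=s-r$. Then
\[
sK-\tfrac12K^2=\tfrac12(s-r)(s+r)=|x||y|+x\cdot y .
\]
The kernel $K^2$ is positive semidefinite by the Schur product theorem. This gives \eqref{eq:Gmean}.
\end{proof}

\subsection{Proposition \ref{prop:oracle}}

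By the definition of $G$,
\begin{equation}\label{eq:lyap}
\ip{M\sigma}{\rho}+\ip{\sigma}{M\rho}=\ip{\sigma}{\rho}_G .
\end{equation}
Thus $M$ is an accretive operator, and $\chi_r=(1+M/r)^{-1}$ is its resolvent. The first lemma collects the consequences that we need.

\begin{lem}\label{lem:res}
For finitely supported $\sigma,\rho$ and all $r,s>0$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $2\ip{M\chi_r\sigma}{\sigma}=\|\chi_r\sigma\|_G^2+2r\|\psi_r\sigma\|^2$;
\item $T_s(\chi_r\rho)\le T_s(\rho)$;
\item $\|\rho\|_G\le T_s(\rho)$ and $|\ip{M\rho}{\sigma}|\le T_s(\rho)N(\sigma)$.
\end{enumerate}
\end{lem}

\begin{proof}
We use $\chi_r+\psi_r=1$ and $M\chi_r=r\psi_r$. For (a), split the second argument as $\chi_r\sigma+\psi_r\sigma$ and apply \eqref{eq:lyap} to the first part. The same splitting gives
\[
\|\sigma\|^2=\|\chi_r\sigma\|^2+\|\psi_r\sigma\|^2+r^{-1}\|\chi_r\sigma\|_G^2
\ge\|\chi_r\sigma\|^2 .
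\]
Taking $\sigma=(M+s)\rho$ proves (b). For (c), identity \eqref{eq:lyap} gives
\begin{align*}
T_s(\rho)^2&=\|\rho\|_G^2+(2s)^{-1}\|(M-s)\rho\|^2,\\
\ip{M\rho}{\sigma}&=\ip{\rho}{\chi_s\sigma}_G+\ip{(M-s)\rho}{\psi_s\sigma}.
\end{align*}
The first line proves the first claim. The second claim follows from both lines and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Write $\sigma=\sigma_n$, $N=N(\sigma)$, $\rho=\sum_j\rho_j$ and $T=\sum_jT_{s_j}(\rho_j)$. Letting $r\to\infty$ gives $N\ge\|\sigma\|_G$, so the first inequality follows from \eqref{eq:Gmean}.

Let $V(x)=\ip{\delta_x}{\sigma}$ and $v=\ip{\nu_n}{\sigma}$. Optimality of $\nu_n$ gives $V(x)-v=\ip{\delta_x-\nu_n}{\sigma}\ge0$ at every treated point $x$. Since $\int(V-v)\dd\nu_n=0$, equality holds on the support of $\nu_n$. Therefore
\[
\int|x|\chi_r(x)\{V(x)-v\}\dd(\nu_n-\widetilde\nu)\le0 .
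\]
Because $\nu_n-\widetilde\nu=\sigma-\rho$, this reads
\[
\ip{M\chi_r\sigma}{\sigma}\le\ip{M\chi_r\rho}{\sigma}
+v\int|x|\chi_r\dd(\sigma-\rho).
\]
By Lemma \ref{lem:res}(b) and (c), the first term on the right is at most $TN$. By \eqref{eq:Gmean}, the integral has absolute value at most $\|\chi_r\sigma\|_G+\sum_j\|\chi_r\rho_j\|_G\le N+T$. Applying Lemma \ref{lem:res}(a) and taking the supremum over $r$ yields
\[
N^2\le2TN+2|v|(N+T).
\]
This implies $N\le2T+3|v|$. Finally, $|v|\le(\|F_n\|+\|\sigma\|)\|\sigma\|$ and $\|F_n\|^2\le2\int|x|\dd F_n$.
\end{proof}

\subsection{Theorem \ref{thm:mean}}

\begin{proof}
We may assume $n\ge4\kappa$. Put $\xi_i=A_i/\pi(X_i)-1$. Given the covariates, the $\xi_i$ are independent and centered, with variances at most $1/\pi(X_i)$. The measure $\widetilde\nu=F_n+n^{-1}\sum_i\xi_i\delta_{X_i}$ is nonnegative and carried by the treated points. Let $Z$ be its mass and let $\Omega=\{Z\ge1/2\}$. Chebyshev's inequality gives $\PP(\Omega^c)\le4\kappa/n$.

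On $\Omega$ the measure $\widetilde\nu/Z$ is feasible, so
\[
\|\sigma_n\|\le2\|\widetilde\nu-ZF_n\|
=2\Big\|\frac1n\sum_i\xi_i(\delta_{X_i}-F_n)\Big\| .
\]
Also $\|\delta_{X_i}-F_n\|^2\le2n^{-1}\sum_{l\ne i}(|X_i|+|X_l|)$. Put $g(t)=\E[I(|X|>t)/\pi(X)]$, which is nonincreasing and at most $\kappa$. Then
\begin{equation}\label{eq:en}
\E[\|\sigma_n\|^2I_\Omega]\le\frac8n\Big(\int_0^\infty g(t)\dd t+\kappa\E|X|\Big)
\le\frac{8\sqrt\kappa\,\Lambda}{n}.
\end{equation}

For $j\in\mathbb Z$, let $s_j=2^j$ and let $\rho_j$ be the restriction of $\widetilde\nu-F_n$ to $\{2^{j-1}<|x|\le2^j\}$. Only finitely many $\rho_j$ are nonzero. An atom at the origin forms one more piece, for which $T_s=0$. Since $\|\delta_x\|^2=2|x|$, we have $\E\,T_{s_j}(\rho_j)^2\le4s_j^2g(2^{j-1})/n$. Hence
\[
\E\sum_jT_{s_j}(\rho_j)\le\frac2{\sqrt n}\sum_j2^j\sqrt{g(2^{j-1})}
\le\frac8{\sqrt n}\int_0^\infty\sqrt{g(t)}\dd t\le\frac{8\Lambda}{\sqrt n}.
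\]
Now take expectations over $\Omega$ in Proposition \ref{prop:oracle}. The first term contributes at most $16\Lambda/\sqrt n$. The second contributes at most $12\Lambda/\sqrt n$, by \eqref{eq:en}, Cauchy--Schwarz and $\sqrt\kappa\,\E|X|\le\Lambda$. The third contributes at most $12\Lambda/\sqrt n$, by \eqref{eq:en} and $n\ge4\kappa$. Markov's inequality completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:upper}}

We need two lemmas. The first is standard; part (b) is a form of the eigenvalue bound for distance matrices of \citet{ball}.

\begin{lem}\label{lem:test}
Let $\sigma$ be finitely supported. The constants below depend only on $p$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $g\in C^{p+1}$ be supported in a ball of radius $r$. If $\sigma$ has mass zero, or if $g(0)=0$, then
\[
\Big|\int g\dd\sigma\Big|\le Cr^{-1/2}\|\sigma\|
\max_{|\alpha|\le p+1}r^{|\alpha|}\sup|\partial^\alpha g| .
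\]
\item If $\sigma$ has mass zero and its atoms are at mutual distance at least $h$, then $\sum_x\sigma\{x\}^2\le C\|\sigma\|^2/h$.
\end{enumerate}
\end{lem}

\begin{proof}
If $g(0)=0$, we may add an atom at the origin, so we assume that $\sigma$ has mass zero. For compactly supported $g\in C^{p+1}$, Fourier inversion, Cauchy--Schwarz and \eqref{eq:fourier} give
\[
\Big|\int g\dd\sigma\Big|^2\le C\|\sigma\|^2\int|\widehat g(t)|^2|t|^{p+1}\dd t
\le C\|\sigma\|^2\sum_{|\alpha|\le p+1}\int|\partial^\alpha g|^2 .
\]
This proves (a) for $r=1$. For (b) with $h=1$, take $g=\sum_x\sigma\{x\}\zeta(\cdot-x)$, where $\zeta$ is smooth, supported in $\{|x|<1/2\}$, and satisfies $\zeta(0)=1$. The summands have disjoint supports, so the display gives the claim. The general cases follow because dilation by $r$ multiplies $\|\sigma\|^2$ by $r$.
\end{proof}

The second lemma builds competing weights by passing mass along a tour. Ordering points along a short curve is a familiar device in quadrature \citep{he} and in testing balance \citep{duni}.

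\begin{lem}\label{lem:tour}
Let $x_1,\dots,x_m$ be points, with indices read modulo $m$. Let $A_1,\dots,A_m$ be independent Bernoulli variables with means at least $\eta$. There is a randomized nonnegative measure $\nu$, carried by $\{x_i:A_i=1\}$, which is zero on an event $E$ of probability $(1-\eta)^m$ and has mass $m$ otherwise. For every map $\Phi$ into a space with a positive semidefinite inner product, it satisfies
\[
\E\Big[\Big\|\int\Phi\dd\nu-\sum_i\Phi(x_i)\Big\|^2I_{E^c}\Big]
\le C_\eta\sum_i\|\Phi(x_{i+1})-\Phi(x_i)\|^2 .
\]
\end{lem}

\begin{proof}
Independently mark each treated unit $i$ with probability $\eta/\PP(A_i=1)$. The marks are then i.i.d.\ Bernoulli$(\eta)$. Let $E$ be the event that no unit is marked. On $E^c$, each unit sends mass one forward to the first marked unit, which is itself if it is marked. This defines $\nu$.

Put $b_i=\Phi(x_{i+1})-\Phi(x_i)$. For $1\le l\le m$, let $I_{i,l}$ indicate that units $i-l+1,\dots,i$ are all unmarked. On $E^c$, the mass of unit $i-l+1$ crosses the edge from $i$ to $i+1$ exactly when $I_{i,l}=1$. The error on $E^c$ is therefore $\sum_l\sum_iI_{i,l}b_i$.

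Each inner sum has mean zero, because $\E I_{i,l}=(1-\eta)^l$ and $\sum_ib_i=0$. The variable $I_{i,l}$ is independent of $I_{i',l}$ for all but at most $2l-1$ indices $i'$. The remaining covariances are at most $(1-\eta)^l$ in absolute value. Thus
\[
\E\Big\|\sum_iI_{i,l}b_i\Big\|^2\le(2l-1)(1-\eta)^l\sum_i\|b_i\|^2 .
\]
Summing over $l$ by Minkowski's inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on the covariates. Let shell $0$ be the unit ball, and for $j\ge1$ let shell $j$ be $\{2^{j-1}<|x|\le2^j\}$. Let $m_j$ be the number of observations in shell $j$, and put
\[
S_n=\frac1n\sum_{j\ge0}2^jm_j^{1/q_D}.
\]

Order each nonempty shell along a tour given by (B3), and apply Lemma \ref{lem:tour} to it. Let $\widetilde\nu$ be $1/n$ times the sum of the resulting measures, and let $\rho_j$ be the restriction of $\widetilde\nu-F_n$ to shell $j$. Take $s=2^j$ and $\Phi(x)=(|x|+s)\delta_x$. Since $\|\delta_x-\delta_y\|^2=2|x-y|$, for $|x|,|y|\le s$ we have
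\[
\|\Phi(x)-\Phi(y)\|\le2s\sqrt{2|x-y|}+|x-y|\sqrt{2s}\le5s|x-y|^{1/2},
\qquad\|\Phi(x)\|^2\le8s^3 .
\]
Including the event on which no unit is marked, the conditional expectation satisfies
\[
\E\,T_s(\rho_j)^2\le\frac{Cs^2}{n^2}\big\{m_j^{1-1/D}+m_j^2(1-\eta)^{m_j}\big\}
\le\frac{Cs^2m_j^{2/q_D}}{n^2}.
\]
Hence $\sum_jT_{2^j}(\rho_j)=O_P(S_n)$.

Next, join the tours through the origin and take shortcuts. This gives one tour of the sample, of length $\mathcal L\le C\sum_j2^jm_j^{1-1/D}\le Cn^2S_n^2$. Apply Lemma \ref{lem:tour} to it with $\Phi(x)=\delta_x$. On $E^c$ the measure $\nu/n$ is feasible. On $E$ we use the fact that $\|\sigma_n\|^2$ is at most twice the diameter of the sample, and so at most $\mathcal L$. The conditional mean of $\|\sigma_n\|^2$ is therefore at most $C\mathcal L/n^2$, and $\|\sigma_n\|=O_P(S_n)$.

Let $R_n=\max(1,|X_1|,\dots,|X_n|)$. By (B2), $R_n=o_P(n^{1/q})$ and $\sup_j2^{jq}m_j/n=O_P(1)$. Thus
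\[
S_n\le O_P(n^{1/q_D-1})\sum_{1\le2^j\le2R_n}2^{j(1-q/q_D)} .
\]
The sum is $O(1)$ if $q>q_D$, $O_P(\log n)$ if $q=q_D$, and $o_P(n^{1/q-1/q_D})$ if $q<q_D$. In every case $S_n=o_P(1)$. Proposition \ref{prop:oracle} now gives
\begin{equation}\label{eq:NS}
N(\sigma_n)+\|\sigma_n\|=O_P(\varrho_n),
\end{equation}
with $o_P$ in place of $O_P$ if $q<q_D$. This proves the claim for affine functions.

Now let $f$ have order $k$. Choose a smooth $\zeta_0$ that equals one on the unit ball and is supported in $\{|x|\le2\}$. For $j\ge1$ put $\zeta_j(x)=\zeta_0(2^{-j}x)-\zeta_0(2^{1-j}x)$, so that $\sum_{j\ge0}\zeta_j=1$. The function $g_j=f\zeta_j/\psi_{2^j}$ is supported in $\{2^{j-1}\le|x|\le2^{j+1}\}$ and satisfies $|\partial^\alpha g_j|\le C2^{j(k-|\alpha|)}$. Lemma \ref{lem:test}(a), applied to the measure $\psi_{2^j}\sigma_n$, gives
\[
|\Delta_n(f\zeta_j)|\le C2^{j(k-1/2)}\|\psi_{2^j}\sigma_n\|\le C2^{j(k-1)}N(\sigma_n).
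\]
The same lemma gives $|\Delta_n(f\zeta_0)|\le C\|\sigma_n\|$. Terms with $2^j>2R_n$ vanish, so
\[
|\Delta_n(f)|\le C\|\sigma_n\|+CN(\sigma_n)\sum_{2\le2^j\le2R_n}2^{j(k-1)} .
\]
The sum is bounded if $k<1$, and it is $o_P(n^{(k-1)/q})$ if $k>1$. Both parts follow from \eqref{eq:NS}.
\end{proof}

\subsection{Theorem \ref{thm:lower}}

We first modify an arbitrary finitely supported distribution so that the conclusion holds at one large sample size. We then repeat the modification.

Fix a finitely supported distribution $H$ with $H\{0\}>0$. Until the end of the proof of Lemma \ref{lem:one}, constants may depend on $H,p,q,\pi_0,\theta$, and $n$ is sufficiently large. Put
\begin{gather*}
\ell=\log n,\qquad J=\big\lfloor(n^\theta/\ell^{q+3})^{1/D}\big\rfloor,\qquad
m=J^D,\qquad h=1/J,\\
\lambda=h/\ell^2,\qquad t=\sqrt{\lambda/(m\ell)},\qquad
R=n^{1/q}/\ell^3,\qquad b=2D+1 .
\end{gather*}
Then $\lambda m\ge1$, $t\le h$ and $\lambda h^b\le t/\ell$. Identify $\mathbb Z^D$ with the integer points in the span of the first $D$ coordinate vectors. Define
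\begin{align*}
y_j&=e_1+hj, && j\in\{1,\dots,J+b\}^D,\\
z_j&=y_j+\lambda e_1+te_p, && j\in\mathcal I:=\{1,\dots,J\}^D,
\end{align*}
and $x^\star=Re_p$. Let $H^{(n)}$ put mass $\ell^2/n$ on each $\ell y_j$, mass $1/n$ on each $\ell z_j$, and mass $\ell/n$ on $\ell x^\star$. The remaining mass is distributed according to $H$. The total mass of the new atoms, and their contribution to the $q$th moment, are at most
\begin{equation}\label{eq:small}
C\ell^{q+2}m/n+\ell^{q+1}R^q/n=O(1/\ell).
\end{equation}

Dividing all covariates by $\ell$ does not change the weights, and we work on that scale. The old atoms then form a set $\mathcal B$ that contains the origin and lies within distance $C/\ell$ of it. Let $\mathcal C$ consist of $\mathcal B$ and the points $y_j$.

Let $P_0,\dots,P_b$ be the Lagrange basis polynomials for the nodes $0,\dots,b$. Define the measures
\[
\beta_j=\delta_{z_j}-\sum_{i=0}^bP_i(\ell^{-2})\,\delta_{y_j+ihe_1},\qquad
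\beta(u)=\sum_{j\in\mathcal I}u_j\beta_j,\qquad
\omega=\delta_{x^\star}-\delta_0 ,
\]
all of which have mass zero. Note that $P_0(\ell^{-2})\to1$, that $|P_i(\ell^{-2})|\le C\ell^{-2}$ for $i\ge1$, and that $\|\omega\|^2=2R$. The next lemma shows that these measures are nearly orthogonal to one another and to measures on $\mathcal C$.

\begin{lem}\label{lem:gram}
Let $u,u'\in\R^{\mathcal I}$, and let $\gamma$ be a measure of mass zero on $\mathcal C$. Then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_{x\in\mathcal C}\gamma\{x\}^2\le C\|\gamma\|^2/h$ and $\sum_{x\in\mathcal B}|\gamma\{x\}|\le C\sqrt\ell\,\|\gamma\|$;
\item $|\ip{\beta(u)}{\beta(u')}-2\lambda\,u\cdot u'|\le C\ell^{-1}\lambda|u||u'|$;
\item $|\ip{\beta(u)}{\gamma}|\le C\ell^{-1}\sqrt\lambda\,|u|\,\|\gamma\|$;
\item $\ip{\omega}{\beta_j}=t\{1+o(1)\}$ uniformly in $j$, and $|\ip{\omega}{\gamma}|\le C\|\gamma\|$.
\end{enumerate}
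\end{lem}

\begin{proof}
The potential of a measure $\rho$ is the function $x\mapsto-\int|x-y|\dd\rho(y)$. We use Schur's test: if the absolute row and column sums of a matrix are at most $a$, then its operator norm is at most $a$.

(a) The points of $\mathcal C$ are $h$-separated, so Lemma \ref{lem:test}(b) gives the first bound. The set $\mathcal B$ has a fixed number of points, each at distance at least $c/\ell$ from the rest of $\mathcal C$. Lemma \ref{lem:test}(a), applied to a bump around each of them, gives the second bound.

(b) Let $z_j^\flat=y_j+\lambda e_1$. Let $\beta_j^\flat$ be $\beta_j$ with $z_j$ replaced by $z_j^\flat$, and let $\phi_j$ be its potential. Write $\beta_j^\flat=\xi_j+\xi_j'$, where
\[
\xi_j=\delta_{z_j^\flat}-\delta_{y_j},\qquad
\xi_j'=\sum_{i=1}^bP_i(\ell^{-2})(\delta_{y_j}-\delta_{y_j+ihe_1}).
\]
Both have potentials bounded by $C\lambda$, and $\xi_j'$ has total variation at most $C\ell^{-2}$. The remainder formula for Lagrange interpolation gives
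\begin{equation}\label{eq:lag}
\Big|\int g\dd\beta_j^\flat\Big|\le C\lambda h^b\sup|\partial_1^{b+1}g|
\end{equation}
for any $g$ that is smooth on the segment from $y_j$ to $y_j+bhe_1$, where the supremum is over that segment. If $|x-y_j|\ge2bh$, the supremum for $g=|x-\cdot\,|$ is at most $C|x-y_j|^{-b}$. Together with the uniform bound, this gives
\begin{equation}\label{eq:decay}
|\phi_j(x)|\le C\lambda(1+|x-y_j|/h)^{-b}\qquad\text{for all }x .
\end{equation}

Put $\Gamma_{ij}=\ip{\beta_i^\flat}{\beta_j^\flat}-2\lambda I(i=j)$. By \eqref{eq:decay}, $|\Gamma_{ij}|\le C\lambda(1+|i-j|)^{-b}$. We also have $\ip{\beta_i^\flat}{\beta_j^\flat}=\ip{\xi_i}{\xi_j}+O(\lambda\ell^{-2})$. With $y=y_i-y_j$,
\[
\ip{\xi_i}{\xi_j}=|y+\lambda e_1|+|y-\lambda e_1|-2|y| .
\]
This equals $2\lambda$ if $i=j$. Otherwise it lies between $0$ and $\lambda^2/|y|\le\lambda\ell^{-2}$. Hence $|\Gamma_{ij}|\le C\lambda\ell^{-2}$. The geometric mean of the two bounds on $|\Gamma_{ij}|$ is $C\lambda\ell^{-1}(1+|i-j|)^{-b/2}$. Since $b/2>D$, the absolute row and column sums of $\Gamma$ are at most $C\lambda/\ell$.

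Now raise each $z_j^\flat$ to $z_j$. Distances among these points do not change, and
\[
0\le|y_i-z_j|-|y_i-z_j^\flat|\le\frac{t^2}{2|y_i-z_j^\flat|}.
\]
Here $|y_j-z_j^\flat|=\lambda$, and $|y_i-z_j^\flat|\ge h|i-j|/2$ for $i\ne j$. Since $D\ge2$, the sum of these changes over either index is at most
\begin{equation}\label{eq:lift}
Ct^2(\lambda^{-1}+h^{-1}J^{D-1})\le Ct^2m=C\lambda/\ell .
\end{equation}
The Gram matrix therefore changes by a matrix with absolute row and column sums at most $C\lambda/\ell$. Schur's test proves (b).

(c) By \eqref{eq:decay} and \eqref{eq:lift}, the matrix of potentials of the $\beta_j$ at the points $y_i$ has absolute row and column sums at most $C\lambda$. By (a), the grid points contribute at most
\[
C\lambda h^{-1/2}|u|\,\|\gamma\|=C\ell^{-1}\sqrt\lambda\,|u|\,\|\gamma\| .
\]
At $x\in\mathcal B$ we have $|x_p|\le C/\ell$, and the distance to each $y_j$ and $z_j^\flat$ is at least $1/2$. The potential of $\beta_j$ at $x$ is thus at most $C(\lambda h^b+t^2+t/\ell)\le Ct/\ell$ in absolute value. By (a), the points of $\mathcal B$ contribute at most $C(t/\ell)\sqrt m\,|u|\sqrt\ell\,\|\gamma\|$. Since $t\sqrt{m\ell}=\sqrt\lambda$, this proves (c).

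(d) For any $\rho$ we have $\ip{\omega}{\rho}=\int g\dd\rho$, where $g(x)=|x|+R-|x-x^\star|$. All atoms other than $x^\star$ lie in a ball about the origin of fixed radius $R_0$, and the grid stays away from the origin. By \eqref{eq:lag}, $\int g\dd\beta_j^\flat=O(\lambda h^b)=o(t)$. On the segment from $z_j^\flat$ to $z_j$,
\[
\partial_pg(x)=\frac{x_p}{|x|}+\frac{R-x_p}{|x-x^\star|}=1+o(1).
\]
This proves the first claim. For the second, let $x'=3R_0e_p$. The function $g-K(x',\cdot)$ is smooth on the ball of radius $2R_0$, because the terms $|x|$ cancel. It and its derivatives are bounded there uniformly in $n$. After a smooth cutoff, Lemma \ref{lem:test}(a) bounds its integral against $\gamma$ by $C\|\gamma\|$. Finally, $|\ip{\delta_{x'}}{\gamma}|\le\sqrt{6R_0}\,\|\gamma\|$.
\end{proof}

\begin{lem}\label{lem:one}
Draw $n$ observations with covariate law $H^{(n)}$ and $\pi\equiv\pi_0$. For each integer $k\ge1$ and each $\varepsilon>0$, the conclusions of Theorem \ref{thm:lower} on the imbalance and the weights hold with probability tending to one as $n\to\infty$.
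\end{lem}

\begin{proof}
\emph{Step 1: a typical sample.} Let $Z_j$ be the number of units at $z_j$, and let $U$ be the set of $j\in\mathcal I$ for which $z_j$ has no treated unit. With probability tending to one:
\begin{enumerate}[label=(\roman*)]
\item each $y_j$, and $x^\star$, has at least one treated unit and at most $2\ell^2$ units;
\item each point of $\mathcal B$ has at least $cn$ treated units;
\item $\max_jZ_j\le\ell$ and $\sum_jZ_j^2\le m\sqrt\ell$;
\item $\sum_{j\in U}Z_j\ge cm$.
\end{enumerate}
Items (i) and (ii) follow from binomial tail bounds and a union bound. Item (iii) follows from $\PP(Z_j\ge i)\le1/i!$, and from $\E Z_j^2\le2$ with Markov's inequality. For (iv), the number of $j\in U$ with $Z_j\ge1$ has mean
\[
m\{(1-\pi_0/n)^n-(1-1/n)^n\}\sim m(e^{-\pi_0}-e^{-1}).
\]
Resampling one observation changes this number by at most $2$, and does so with probability at most $2m/n$. By the Efron--Stein inequality its variance is at most $4m$, and Chebyshev's inequality gives (iv). We now work on the event (i)--(iv).

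\emph{Step 2: locating the minimizer.} Put $u_j^*=Z_j/n$ for $j\in U$, and $u_j^*=0$ otherwise. Let $Q=t\sum_ju_j^*$. By (iii), (iv) and Cauchy--Schwarz,
\begin{equation}\label{eq:Q}
c\,\frac{\sqrt{\lambda m/\ell}}{n}\le Q\le\frac{\sqrt{\lambda m}}{n},
\qquad\sqrt\lambda\,|u^*|\le C\ell^{3/4}Q .
\end{equation}
Matching masses at the $z_j$ and at $x^\star$, we can write
\[
\sigma_n=-\beta(u^*)+\rho,\qquad\rho=-\beta(u)+\gamma+s\omega,
\]
where $\gamma$ is a measure of mass zero on $\mathcal C$. Since $\nu_n\{z_j\}=0$ for $j\in U$, the vector $u$ vanishes on $U$. Thus $u\cdot u^*=0$.

The measure $F_n-\beta(u^*)$ is feasible. Indeed, it has mass one and vanishes at $z_j$ for $j\in U$. At each grid point it is at least $1/n-C\ell^{-2}\ell/n>0$, and elsewhere it agrees with $F_n$. Optimality of $\nu_n$ gives $\ip{\sigma_n}{-\rho}\ge0$, that is,
\[
\|\rho\|^2\le\ip{\beta(u^*)}{\rho}.
\]
Put $W^2=\lambda|u|^2+\|\gamma\|^2+Rs^2$. By Lemma \ref{lem:gram}(d), $|\ip{\omega}{\beta(u)}|\le2t\sqrt m\,|u|\le2W$. The cross terms in $\|\rho\|^2$ are therefore at most $C(\ell^{-1}+R^{-1/2})W^2$ in absolute value, by parts (c) and (d). With part (b), this gives $\|\rho\|^2\ge W^2/2$. The same lemma and $u\cdot u^*=0$ give
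\[
\ip{\beta(u^*)}{\rho}\le C\ell^{-1}\sqrt\lambda\,|u^*|\,W+2QR^{-1/2}W .
\]
Using \eqref{eq:Q}, we conclude that
\begin{equation}\label{eq:W}
W\le C\ell^{-1/4}Q .
\end{equation}

\emph{Step 3: the mass of the outlier.} By (ii) and Lemma \ref{lem:gram}(a),
\[
\nu_n\{0\}=F_n\{0\}+\gamma\{0\}-s\ge c-C\sqrt\ell\,W>0 .
\]
A small amount of mass can thus be moved from the origin to $x^\star$, so $\ip{\omega}{\sigma_n}\ge0$. By Lemma \ref{lem:gram}(d) and \eqref{eq:W},
\[
\ip{\omega}{\sigma_n}=2Rs-Q\{1+o(1)\}.
\]
Hence $s>0$. Then $\nu_n\{x^\star\}>0$, so mass can also be moved back, and $\ip{\omega}{\sigma_n}=0$. Therefore $s=\{1+o(1)\}Q/(2R)$.

\emph{Step 4: the moments.} The coordinate $x_p$ vanishes on the grid, so
\[
\int x_p^k\dd\sigma_n=sR^k-t^{k-1}\Big(Q+t\sum_ju_j\Big)
+\sum_{x\in\mathcal B}x_p^k\,\gamma\{x\}.
\]
Here $t|\sum_ju_j|\le W=o(Q)$, and the last sum is $O(\ell^{1/2-k}W)=o(Q)$. The integral thus equals $-\{1/2+o(1)\}Q$ for $k=1$, and $\{1/2+o(1)\}QR^{k-1}$ for $k\ge2$. Returning to the original scale multiplies it by $\ell^k$. Since $\lambda m=\ell^{-2}J^{D-1}$, \eqref{eq:Q} gives $Q=n^{-1+\theta/q_D+o(1)}$. Also $R=n^{1/q+o(1)}$. This proves the claims about the imbalance.

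\emph{Step 5: the weights.} By (ii), treated units in $\mathcal B$ have weight at most $C$. A treated unit at any other point $x$ has weight at most $n\nu_n\{x\}\le2\ell^2+n|\sigma_n\{x\}|$. By Lemma \ref{lem:gram}(a), \eqref{eq:Q} and \eqref{eq:W},
\[
|\sigma_n\{x\}|\le C\big(\ell/n+|u|+h^{-1/2}\|\gamma\|+|s|\big)
\le C\big(\ell/n+W/\sqrt\lambda\big)\le C(\ell+\sqrt m)/n .
\]
All treated weights are therefore at most $C(\ell^2+\sqrt m)\le n^{\theta/2}$. The same argument with $1-\pi_0$ bounds the control weights.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $H_0=\delta_0$ and $n(0)=3$. Given $H_{i-1}$, put $H_i=H_{i-1}^{(n(i))}$, where $n(i)\ge n(i-1)^2$ is so large that the following hold.
\begin{enumerate}[label=(\roman*)]
\item The new atoms have total mass at most $2^{-i}/n(i-1)$, and contribute at most $2^{-i}$ to the $q$th moment.
\item For a sample of size $n(i)$ from $H_i$, the conclusions hold for all $k\le i$ and $\varepsilon=1/i$ with probability at least $1-1/i$.
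\end{enumerate}
This is possible by \eqref{eq:small} and Lemma \ref{lem:one}. The $H_i$ converge in total variation to a discrete law $F$, and $\int|x|^q\dd F\le1$ by Fatou's lemma. The total variation distance between $F$ and $H_i$ is at most $2^{-i}/n(i)$. The laws of samples of size $n(i)$ are therefore within $2^{-i}$ of each other. The conclusions thus hold under $F$ with $\mathcal N=\{n(i):i\ge1\}$.

It remains to check (B3). Use a subscript $i$ for the parameters of stage $i$. The atoms added at stage $i$ have norm at least $\ell_i$, so the support of $F$ consists of its atoms. Take $m'$ distinct atoms in the ball of radius $r\ge1$; repetitions cost nothing. The outliers among them lie on one ray and can be visited by a detour of length at most $4r$. Project the other atoms onto the first $D$ coordinates. By Few's bound, the projections have a tour of length at most $C_Dr(m')^{1-1/D}$. Reach each raised atom by a vertical detour.

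If $m_i'\ge1$ raised atoms come from stage $i$, then $\ell_i\le r$ and $t_i\le h_i\le(m_i')^{-1/D}$. Their detours have total length $2\ell_it_im_i'\le2\ell_i(m')^{1-1/D}$. Since $\ell_i\ge2\ell_{i-1}$, the sum over stages is at most $4r(m')^{1-1/D}$. This proves (B3).
\end{proof}

\subsection{Corollaries \ref{cor:moments} and \ref{cor:ate}}

\begin{proof}[Proof of Corollary \ref{cor:moments}]
Apply Theorem \ref{thm:upper} with $D=p$, noting that $2<q_p\le3$. The choices $q=1$ and $q=2$ give (i). The choice $q=2p(k-1)>q_p$ gives the first claim of (ii).

Now apply Theorem \ref{thm:lower} with $D=p-1$ and $\theta=1$. The exponent exceeds $-1/2$ when $q<2(p-1)(k-1)$, which completes (ii). For $k=q=3$, the exponent is $1/6-1/(2p-2)$, which is positive when $p\ge5$. Since $\int x_p^3\dd F_n$ converges, (iii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ate}]
Apply Theorem \ref{thm:lower} with $D=5$, $q=4$, $\theta=2/3$ and $k=2$. The weights are at most $n^{1/3}$, and the exponent is $1/4-1+4/15=-29/60>-0.484$. The sampling term in \eqref{eq:decomp} is $O_P(n^{-1/2})$.

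Given the covariates and treatments, $\widehat\tau-\tau$ is normal. With probability tending to one along $\mathcal N$, its conditional mean is at least $n^{-0.485}$. A normal density is at most $1/z$ at distance $z$ from its mean, whatever its variance. The conditional probability that $|\widehat\tau-\tau|<n^{-0.49}$ is then at most
\[
\frac{2n^{-0.49}}{n^{-0.485}-n^{-0.49}},
\]
which tends to zero.
\end{proof}

\end{document}
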